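# The Non-Gaussian Part of a Dense Graphical Model Can Be Learned from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Semiparametric graphical models usually require the non-Gaussian variables to be few and known in advance, and the graph to be sparse. We show that none of this is needed to learn how a distribution departs from normality. We consider log densities on $\mathbb R^p$ that are the sum of a dense quadratic form and a smoothing spline ANOVA (SS ANOVA) function. The usual eigenvalue condition is replaced by a Poincaré inequality with an arbitrary constant. A polynomial-time procedure using $O(\log p)$ observations identifies the non-Gaussian variables and the nonlinear edges. It also estimates the ratio of the density to the Gaussian density with the same mean and covariance, although neither density can be estimated from so few observations. The main tool is a dimension-free Stein lemma for non-Gaussian distributions. Lower bounds show that the logarithm is necessary, that linear edges cannot be learned at this sample size, and that the Poincaré inequality cannot be dropped. The rate for the density ratio is always polynomial in the sample size, and we prove that its exponent cannot be universal.

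## 1 Introduction

A high-dimensional density can be estimated only under structural assumptions. The Gaussian graphical model assumes both normality and sparsity, and much work has gone into relaxing the first assumption. Examples include SS ANOVA density models (Jeon and Lin 2006), the nonparanormal model (Liu, Lafferty and Wasserman 2009), and methods based on score matching (Hyvärinen 2005; Lin, Drton and Shojaie 2016) or interaction screening (Shah, Shah and Wornell 2021). Fan, Feng, Leng and Wu (2026) and Smedira et al. (2026) give recent finite-sample results. Whenever this literature obtains a sample size logarithmic in $p$, it restricts the number or total size of all interactions at a node, including the bilinear ones. There is a reason for this: without sparsity, even one entry of a Gaussian precision matrix cannot be estimated consistently (Ren, Sun, Zhang and Zhou 2015).

Luo, Liu and Wang (2019) proposed to confine the departure from normality to a subvector. They split $Z=(X,Y)$, fit an SS ANOVA density to $X$, and fit a conditional Gaussian graphical model (cGGM) to $Y$ given $X$. Their theory takes the partition as known and assumes incoherence and a sample size growing as the fourth power of the degree. It does not cover the edges within $X$, and computation limits $X$ to about a dozen variables. In practice they choose $X$ by inspecting marginal distributions. This can fail, because variables in $Y$ inherit non-Gaussian marginals from $X$.

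Two other lines of work allow a dense nuisance component. Non-Gaussian component analysis (Blanchard et al. 2006; Tan and Vershynin 2018) seeks a low-dimensional non-Gaussian subspace, with a sample size polynomial in $p$. Direct estimators of network differences (Zhao, Cai and Li 2014; Liu et al. 2017) allow both networks to be dense, but they need a sample from each and assume that the difference is sparse.

This article shows that sparsity of the Gaussian part is needed only for learning the Gaussian part. Let $f$ be the density of $Z$, and let $\varphi$ be the Gaussian density with the same mean and covariance. We recover the partition, the nonlinear edges and $\log(f/\varphi)$ from $O(\log p)$ observations. The graph may be complete, all $p$ variables may be non-Gaussian, and the nonlinear terms need not be weak. We have no sample from $\varphi$, and the approximate sparsity of $\log(f/\varphi)$ is proved rather than assumed. We know of no earlier result of this kind for continuous distributions.

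Section 2 describes the model and the estimator, and Section 3 treats the partition and the graph. Section 4 states the upper and lower bounds. The proofs are in the appendices. The contribution is theoretical, and we report no numerical experiments.

## 2 Density Ratio Estimation with SS ANOVA and a Dense Gaussian Part

### 2.1 Semiparametric Density Models with an Unknown Partition

Let $Z\in\mathbb R^p$ have mean $\mu$, covariance $\Sigma$ and density $f$, where

$$\log f(z)=\text{(affine function)}-\tfrac12z^T\Omega z+G(z),\qquad G(z)=\sum_e g_e(z_e).\tag{1}$$

Here $\Omega$ is symmetric, and $e$ runs over the nonempty subsets of $\{1,\dots,p\}$ with at most $r$ elements. The case $r=2$ gives main effects and two-way interactions. We normalize $g_e(0)=0$ and $\nabla g_e(0)=0$. The target is $\eta_0=\log(f/\varphi)$, where $\varphi$ is the $N(\mu,\Sigma)$ density.

Write $s=\nabla\log f$ and $A=-\nabla^2\log f$. For a function $F$, let $\|F\|$ be its $L^2(f)$ norm, and let $\Pi F$ be its residual after projection onto the affine functions. Integration by parts gives $E[Fs]=-E\nabla F$. Therefore

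$$\nabla\eta_0=s+\Sigma^{-1}(z-\mu)=\Pi s,\tag{2}$$

$$E[F\nabla\eta_0]=\Sigma^{-1}\operatorname{Cov}(Z,F)-E\nabla F.\tag{3}$$

Define the set of non-Gaussian variables as $S=\{i:\partial_i\eta_0\not\equiv0\}$. It is the unique smallest set given which the other variables follow a cGGM, that is, a Gaussian law with affine mean and constant covariance. Indeed, $f=\varphi e^{\eta_0(z_S)}$, so the conditional law given $Z_S$ is the same as under $\varphi$. Conversely, any response variable $i$ in such a cGGM has an affine $s_i$, and then $i\notin S$ by (2).

### 2.2 Penalized Score Estimation

Let $m$ be the smallest integer above $3+r/2$. Let $\mathcal H_e$ consist of the functions $h(x)=(1+\|x\|_2^2)^{(r+2)/2}h_0(x)$ with $h_0$ in the Sobolev space $H^m(\mathbb R^e)$, and put $\|h\|_e=\|h_0\|_{H^m}$. This is a reproducing kernel Hilbert space with a weighted Matérn kernel. By Sobolev embedding,

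$$|\partial^\alpha h(x)|\le C\|h\|_e(1+\|x\|_2)^{r+2},\qquad|\alpha|\le3.\tag{4}$$

Let $\xi_{ie}(z)$ and $\xi_{ije}(z)$ be the representers of $h\mapsto\partial_ih(z_e)$ and $h\mapsto\partial_{ij}h(z_e)$. The model space $\mathcal M$ consists of the parameter tuples $((h_e),\Gamma,c)$ of the functions

$$\eta(z)=\sum_eh_e(z_e)+\tfrac12z^T\Gamma z+c^Tz,\qquad\Gamma=\Gamma^T,\quad\max_i\sum_{e\ni i}\|h_e\|_e\le B',$$

with $B'$ specified in Section 4.1. Put $\Delta_{ie}=E[\xi_{ie}\,\partial_i\eta_0]$. Since $\partial_i\eta_0$ is orthogonal to affine functions,

$$\|\partial_i\eta-\partial_i\eta_0\|^2=\|\partial_i\eta\|^2-2\sum_{e\ni i}\langle h_e,\Delta_{ie}\rangle+\|\partial_i\eta_0\|^2.\tag{5}$$

Given $n$ independent observations, let $N=\lfloor n/4\rfloor$ and form $2N$ pairs $(Z^t,\tilde Z^t)$. For $\delta\in(0,1/2]$ set

$$\tau=\sqrt{\log(p/\delta)/N}.$$

The first $N$ pairs are used in Section 2.3 to construct vectors $\hat w_i$ that stand in for the columns of $\Sigma^{-1}$. Let $\mathbb P_N$ denote the average over the other $N$ pairs. For $x$ in a Hilbert space, let $[x]_a=x\min(1,a/\|x\|)$. Motivated by (3), put

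$$\hat\Delta_{ie}=\mathbb P_N\big[\hat w_i^T(Z-\tilde Z)\,\xi_{ie}(Z)-\xi_{iie}(Z)\big]_{1/\tau}.$$

We call $1$, $z_j$, $\xi_{ie}$ and $\xi_{ije}$ the features. The derivatives $\partial_i\eta$ and $\partial_{ij}\eta$ are linear in them. An overline means that each feature $x$ has been replaced by $[x]_{\tau^{-1/2}}$, a truncation taken from Fan, Wang and Zhu (2021). With $J_i(\eta)=\sum_j|\Gamma_{ij}|+|c_i|$ and a tuning constant $C_1$, define

$$Q_i(\eta)=\mathbb P_N(\overline{\partial_i\eta})^2-2\sum_{e\ni i}\langle h_e,\hat\Delta_{ie}\rangle+C_1\tau J_i(\eta)^2,$$

$$\hat\eta\in\arg\min_{\eta\in\mathcal M}\ \max_i\Big\{Q_i(\eta)-\inf_{\mathcal M}Q_i\Big\}.\tag{6}$$

Projecting $h_e$ onto the span of the $\xi_{ie}(Z^t)$ and $\xi_{iie}(Z^t)$ leaves every $Q_i$ unchanged and does not increase $\|h_e\|_e$. For fixed $r$, all the optimizations are therefore convex programs of size polynomial in $n$ and $p$. Optimization errors of order $\tau$ do not affect the results.

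### 2.3 Online Algorithm for the Gaussian Part

Let $\iota_i$ be the $i$th unit vector. Although $\Sigma^{-1}\iota_i$ cannot be estimated, we can find a bounded $\hat w_i$ for which $\|\Sigma\hat w_i-\iota_i\|_\infty$ is small. This is a population version of the constraint of Cai, Liu and Luo (2011). We meet it by the approachability method of Blackwell (1956), with an exponential potential as in Cesa-Bianchi and Lugosi (2006).

Let $D_t=(Z^t-\tilde Z^t)/\sqrt2$ and $R_0=0$. For $t=1,\dots,N$, compute

$$\pi_t=\sinh(\tau R_{t-1}),\qquad w_t=L\pi_t/\|\pi_t\|_2,\qquad R_t=R_{t-1}+[\iota_i-D_tD_t^Tw_t]_{1/\tau}.$$

Here $\sinh$ and the truncation act entrywise, $w_t=0$ when $\pi_t=0$, and $L$ is the constant in Assumption 2. The output is $\hat w_i=N^{-1}\sum_tw_t$.

## 3 Graph Estimation with an Unknown Partition

We measure the non-Gaussianity of variable $i$ by $a_i=\max_{e\ni i}\|\Delta_{ie}\|_e$. This is a kernel Stein discrepancy (Liu, Lee and Jordan 2016) with the unknown reference law $\varphi$. Since $\|\partial_i\eta_0\|^2=\sum_{e\ni i}\langle g_e,\Delta_{ie}\rangle$, we have $a_i>0$ exactly when $i\in S$.

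Variables $i$ and $j$ are conditionally independent exactly when $A_{ij}\equiv0$; see Morrison, Baptista and Marzouk (2017). Let $K_{ij}$ and $b_{ij}$ be the mean and standard deviation of $A_{ij}(Z)$. We call an edge nonlinear if $b_{ij}>0$, and linear if $b_{ij}=0\ne K_{ij}$. The estimates are

$$\hat a_i=\max_{e\ni i}\|\hat\Delta_{ie}\|_e,\qquad\hat b_{ij}^2=\operatorname{Var}_{\mathbb P_N}\big(\overline{\partial_{ij}\hat\eta}\big),\qquad\hat K_{ij}=(\hat w_i)_j-\mathbb P_N\overline{\partial_{ij}\hat\eta}.$$

The partition and the edges are selected by thresholding these quantities.

## 4 Theoretical Analysis

### 4.1 Notations and Assumptions

We write $\|\cdot\|_q$ for the $\ell_q$ norm of a vector and for the Schatten norm of a matrix. A function is *regular* if it is $C^1$ and both it and its gradient grow at most polynomially. Put $D(F)=\sum_j\|\partial_jF\|$. Let $\gamma_j$ be the degree of node $j$ in the conditional independence graph. Throughout, $p\ge2$ and $\tau\le1$.

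**Assumption 1** (Nonlinear part). Model (1) holds with $g_e\in C^m$ and $\max_i\sum_{e\ni i}|g_e|\le B$, where $|g|=\max_{2\le|\alpha|\le m}\sup|\partial^\alpha g|$.

**Assumption 2** (Scale). $\|\mu\|_\infty\le L$, and $\kappa I\preceq A(z)\preceq LI$ for all $z$. The number $\kappa$ may be negative.

**Assumption 3** (Poincaré inequality). For some $\rho>0$, $\rho\operatorname{Var}F\le E\|\nabla F\|_2^2$ for all $C^1$ functions $F$.

Direct integration gives $\|g_e\|_e\le C_r|g_e|$, and we take $B'=C_rB$. With $M=r^2B$, Assumption 1 also gives

$$\sum_{j,k}|\partial_{ijk}\log f(z)|\le M\quad\text{for all }i\text{ and }z.\tag{7}$$

For Gaussian $f$, the conditions on $A$ and $\rho$ say only that the eigenvalues of $\Sigma$ are bounded away from zero and infinity. In general, every entry of $\Omega$ may be nonzero, and its rows may have $\ell_1$ norm of order $\sqrt p$.

Assumption 3 holds with $\rho=\kappa$ when $\kappa>0$ (Brascamp and Lieb 1976). It holds in the model of Luo, Liu and Wang (2019) if it holds for $X$ and the regression matrix and conditional covariance have bounded operator norms. It also allows multimodal main effects at every node with a dense coupling of small operator norm (Ledoux 2001).

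Fix an even integer $q\ge4$ and a nonzero $\omega\ge qM/\sqrt\rho-2\kappa$, and define

$$\theta=\Big(1-\frac2q\Big)\frac{\rho}{\rho+\max(\omega,0)}>0.\tag{8}$$

Constants $c,C>0$ depend only on $r,B,L,\kappa,\rho,q,\omega$ and $C_1$.

### 4.2 A Dimension-Free Stein Lemma

For Gaussian $Z$, Stein's lemma says that the coefficient vector in the linear regression of $F(Z)$ on $Z$ equals $E\nabla F$. A function of a few coordinates then has a sparse regression vector, however dense $\Sigma$ is. The first theorem shows that approximate sparsity survives without normality.

**Theorem 1.** *Suppose that $\log f\in C^3$ satisfies (7) and Assumptions 2 and 3. For every regular $F$ and every $v\in\mathbb R^p$,*

$$\big|v^T\{\Sigma^{-1}\operatorname{Cov}(Z,F)-E\nabla F\}\big|\le C\,D(F)\,\|v\|_\infty^\theta\|v\|_2^{1-\theta}.\tag{9}$$

**Corollary 1.** *Under Assumptions 1–3, the matrix $\Gamma_0=\Sigma^{-1}-\Omega$ satisfies $\|\Gamma_0v\|_\infty\le C\|v\|_\infty^\theta\|v\|_2^{1-\theta}$. In each row, the $k$ largest absolute entries sum to at most $Ck^{(1-\theta)/2}$.*

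**Remark 1:** i) The error made by reading the graph from the precision matrix is thus approximately sparse, even when both $\Omega$ and $\Sigma^{-1}$ are dense.

ii) If $qM<2\kappa\sqrt\rho$, we may take $\theta=1-2/q$. For fixed $\kappa>0$, the exponent therefore tends to one as $B\to0$.

iii) By (2), (3) and Cauchy–Schwarz, (9) also holds with $\theta=1$ and $C=\sqrt{L|S|/\rho}$. All the upper bounds below therefore hold with $\theta=1$ if constants may depend on $|S|$.

iv) The proof combines the differentiated generator of Helffer and Sjöstrand (1994) with an interpolation in the spirit of Meyers (1963). Removing the mean gradient at each step is an idea from homogenization (see Bourgain 2018). The construction is related to the Stein kernels of Courtade, Fathi and Pananjady (2019). Lee, Deb and Mukherjee (2025) prove related Gaussian approximations for quadratic interaction models under high-temperature and mean-field conditions.

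### 4.3 Convergence Rates for the Density Ratio and the Graph

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that $C_1$ is large enough in terms of $r,L,\rho$. With probability at least $1-\delta$, for all $i\ne j$:*

1. *$\|\partial_i\hat\eta-\partial_i\eta_0\|^2\le C\tau^\theta$, and hence $p^{-1}\operatorname{Var}_f(\hat\eta-\eta_0)\le C\tau^\theta$.*
2. *$|\hat a_i-a_i|\le C\tau^\theta$ and $|\hat b_{ij}-b_{ij}|\le C\tau^{\theta/4}$.*
3. *$|\hat K_{ij}-K_{ij}|\le C(\tau^{\theta/2}+\sqrt{\gamma_j}\,\tau)$.*

**Corollary 2.** *Let $0<\epsilon\le1$. Under the same conditions, each of the following holds with probability at least $1-\delta$.*

1. *If every nonzero $a_i$ is at least $\epsilon$ and $n\ge C\epsilon^{-2/\theta}\log(p/\delta)$, then $\{i:\hat a_i>\epsilon/2\}=S$.*
2. *If every nonzero $b_{ij}$ is at least $\epsilon$ and $n\ge C\epsilon^{-8/\theta}\log(p/\delta)$, then $\hat b_{ij}>\epsilon/2$ exactly on the nonlinear edges.*
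3. *If $n\ge C(\epsilon^{-8/\theta}+\gamma\epsilon^{-2})\log(p/\delta)$, then among pairs with $\gamma_j\le\gamma$, the rule $\max(\hat b_{ij},|\hat K_{ij}|)>\epsilon/2$ selects no absent edge. It selects every such pair with $\max(b_{ij},|K_{ij}|)\ge\epsilon$.*

**Remark 2:** The degree enters only in part 3, and neither $|S|$ nor an incoherence condition enters at all. Since $\log f=\log\varphi+\eta_0$, Theorem 2 reduces estimation of the log density and the graph to estimation of the mean and the precision matrix. At a fixed accuracy per coordinate, the reduction costs $O(\log p)$ observations.

### 4.4 Lower Bounds

Call two families of densities *indistinguishable* if, for all tests between them, the sum of the two worst-case error probabilities is at least $1-o(1)$ as $p\to\infty$.

**Theorem 3.**

1. *Let $0<\epsilon\le1/2$ and $n\le c\epsilon^{-2}\log p$. Then $N(0,I)$ is indistinguishable from a family with $\max_ia_i\ge c\epsilon$ that satisfies Assumptions 1–3 with $B=\epsilon$, $\kappa=\rho=1/2$ and $L=2$. Here $c$ depends only on $r$.*
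2. *Let $n=o(\sqrt p)$. There are indistinguishable families with $S=\{1,2\}$, satisfying Assumptions 1–3 with fixed constants, such that $A_{12}\equiv0$ in one and $A_{12}\equiv1$ in the other.*
3. *Let $n=o(p^{1/6})$. A product of $p$ copies of a fixed non-Gaussian law is indistinguishable from a family with $1\notin S$. Both satisfy Assumptions 1 and 2 with fixed constants.*
4. *For every $\epsilon\in(0,1)$ there are constants in Assumptions 1–3, with $r=2$, such that for all large $n$ and some $p\le Cn$,*
$$\inf_{\hat\psi}\sup_fE\|\hat\psi-\partial_1\eta_0\|^2\ge cn^{-\epsilon}.$$

**Remark 3:** By part 1, the sample size for finding the partition is optimal in $p$, and it is nearly optimal in $\epsilon$ in the regime of Remark 1(ii). Part 2 shows that a linear edge between two known non-Gaussian variables cannot be learned from $O(\log p)$ observations. Part 3 shows that Assumption 3 cannot be dropped. By part 4, the exponent for the density ratio must depend on the constants. We do not claim that (8) is the best exponent for given constants, and we leave open whether the partition alone can be learned with a universal exponent.

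## References

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.

Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. and Müller, K.-R. (2006). In search of non-Gaussian components of a high-dimensional distribution. *JMLR* 7.

Bourgain, J. (2018). On a homogenization problem. *J. Stat. Phys.* 172.

Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA* 106.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games.* Cambridge University Press.

Courtade, T., Fathi, M. and Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. IHP Probab. Stat.* 55.

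Fan, J., Wang, W. and Zhu, Z. (2021). A shrinkage principle for heavy-tailed data. *Ann. Statist.* 49.

Fan, X., Feng, R., Leng, C. and Wu, W. (2026). Weighted score matching on bounded domains. arXiv:2610.39335.

Ginibre, J. (1970). General formulation of Griffiths' inequalities. *Comm. Math. Phys.* 16.

Gromov, M. and Milman, V. (1983). A topological application of the isoperimetric inequality. *Amer. J. Math.* 105.

Helffer, B. and Sjöstrand, J. (1994). On the correlation for Kac-like models in the convex case. *J. Stat. Phys.* 74.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *JMLR* 6.

Jeon, Y. and Lin, Y. (2006). An effective method for high-dimensional log-density ANOVA estimation. *Statist. Sinica* 16.

Ledoux, M. (2001). Logarithmic Sobolev inequalities for unbounded spin systems revisited. *Séminaire de Probabilités* XXXV.

Lee, S., Deb, N. and Mukherjee, S. (2025). Fluctuations in random field Ising models. arXiv:2503.21152.

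Lin, L., Drton, M. and Shojaie, A. (2016). Estimation of high-dimensional graphical models using regularized score matching. *Electron. J. Stat.* 10.

Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal. *JMLR* 10.

Liu, Q., Lee, J. and Jordan, M. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*.

Liu, S., Suzuki, T., Relator, R., Sese, J., Sugiyama, M. and Fukumizu, K. (2017). Support consistency of direct sparse-change learning in Markov networks. *Ann. Statist.* 45.

Luo, R., Liu, A. and Wang, Y. (2019). Combining smoothing spline with conditional Gaussian graphical model for density and graph estimation. arXiv:1904.00204.

Meyers, N. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* 17.

Morrison, R., Baptista, R. and Marzouk, Y. (2017). Beyond normality. arXiv:1711.00950.

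Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

Shah, A., Shah, D. and Wornell, G. (2021). On learning continuous pairwise Markov random fields. *AISTATS*.

Smedira, D., Jayakumar, A., Misra, S., Vuffray, M. and Lokhov, A. (2026). Finite sample bounds for learning with score matching. arXiv:2605.14168.

Tan, Y. S. and Vershynin, R. (2018). Polynomial time and sample complexity for non-Gaussian component analysis. *COLT*.

Zhao, S. D., Cai, T. and Li, H. (2014). Direct estimation of differential networks. *Biometrika* 101.

## Appendix A: Proof of the Stein Lemma

Under Assumption 3, Lipschitz functions have an exponential moment (Gromov and Milman 1983). Hence $E[Fs]=-E\nabla F$ is valid for all regular $F$. Let $U=-\log f$, and let $T[v]$ be the matrix with entries $\sum_kv_k\partial_{ijk}U$.

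**Lemma 1.**

(a) *$\|v^Ts\|^2\le L\|v\|_2^2$ and $L^{-1}I\preceq\Sigma\preceq\rho^{-1}I$.*

(b) *If $F$ is regular, $EF=0$ and $k\ge4$, then $E|F|^k\le(k/\sqrt\rho)^kE\|\nabla F\|_2^k$.*

(c) *$\|T[v]\|_k\le M\|v\|_k$ at every point, for all $k\ge1$.*

*Proof.* (a) We have $E[ss^T]=EA\preceq LI$. Applying Cauchy–Schwarz to $\|v\|_2^2=-E[v^Ts\cdot v^T(Z-\mu)]$ gives the lower bound on $\Sigma$. The upper bound is Assumption 3 for linear functions.

(b) Let $x=(E|F|^k)^{1/k}$ and $y=(E\|\nabla F\|_2^k)^{1/k}$. The Poincaré and Hölder inequalities give

$$\operatorname{Var}|F|^{k/2}\le\frac{k^2}{4\rho}x^{k-2}y^2,\qquad(E|F|^{k/2})^2\le EF^2\,E|F|^{k-2}\le\frac1\rho x^{k-2}y^2.$$

Adding these yields $x^2\le k^2y^2/\rho$.

(c) Put $d_i=\sum_{j,l}|\partial_{ijl}U||v_l|$. By (7), $d$ is the image of $|v|$ under a nonnegative symmetric matrix with row sums at most $M$. Thus $\|d\|_k\le M\|v\|_k$. Diagonal dominance gives $\pm T[v]\preceq\operatorname{diag}(d)$. For an orthonormal eigenbasis $(x_l)$ of $T[v]$, Jensen's inequality now gives

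$$\sum_l|x_l^TT[v]x_l|^k\le\sum_l\sum_ix_{li}^2d_i^k=\|d\|_k^k.\qquad\square$$

For the next lemma, assume in addition that $U$ is smooth with bounded derivatives of each order at least two. Let $\mathcal L=\sum_i\partial_{ii}-\nabla U^T\nabla$, so that $E[F\mathcal L\phi]=-E[\nabla F^T\nabla\phi]$. Let $\mathcal C$ be the space of $C^4$ functions with bounded derivatives of orders one to four, and let $\mathcal C_0=\{\phi\in\mathcal C:E\nabla\phi=0\}$. Define

$$\mathcal D(\phi)=(E\|\nabla\phi\|_2^2)^{1/2},\qquad\mathcal N(\phi)=(E\|\nabla^2\phi\|_q^q)^{1/q}.$$

A symmetric matrix $H$ satisfies $\|H\iota_j\|_2^q\le(H^q)_{jj}$ by Jensen's inequality. Applying Lemma 1(b) to each $\partial_j\phi$ therefore gives

$$(E\|\nabla\phi\|_q^q)^{1/q}\le(q/\sqrt\rho)\,\mathcal N(\phi),\qquad\phi\in\mathcal C_0.\tag{A.1}$$

**Lemma 2.** *For all large $\lambda$ and every $\psi\in\mathcal C_0$, there are $\phi\in\mathcal C_0$ and $a\in\mathbb R^p$ such that $(\lambda-\mathcal L)\phi=\lambda\psi+a^Tz$ and*

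$$\mathcal D(\phi)\le\frac\lambda{\lambda+\rho}\mathcal D(\psi),\qquad\mathcal N(\phi)\le\frac\lambda{\lambda-\omega}\mathcal N(\psi).$$

*The threshold for $\lambda$ may depend on $U$ and $p$, but not on $\psi$.*

*Proof.* Let $P_t$ be the semigroup of $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t$. The noise is additive, so Gronwall's inequality bounds the first four derivatives of the flow by $k_Ue^{k_Ut}$ for a deterministic constant $k_U$. For large $\lambda$, the operator $\mathcal R=\int_0^\infty e^{-\lambda t}P_t\,dt$ thus maps $\mathcal C$ into itself. The backward Kolmogorov equation gives $(\lambda-\mathcal L)\mathcal R=I$.

For $\phi\in\mathcal C$ we have $\mathcal D(\phi)^2=-\operatorname{Cov}(\phi,\mathcal L\phi)\le\rho^{-1/2}\mathcal D(\phi)\|\mathcal L\phi\|$. Hence

$$E[\nabla\phi^T\nabla(\lambda-\mathcal L)\phi]=\lambda\mathcal D(\phi)^2+\|\mathcal L\phi\|^2\ge(\lambda+\rho)\mathcal D(\phi)^2.\tag{A.2}$$

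If $\phi=\mathcal R(a^Tz)$ has $E\nabla\phi=0$, the left side of (A.2) vanishes, so $\phi$ is constant and $a=0$. The linear map $a\mapsto E\nabla\mathcal R(a^Tz)$ is therefore invertible. We can thus choose $a$ so that $\phi=\mathcal R(\lambda\psi+a^Tz)$ lies in $\mathcal C_0$. For this $\phi$, the left side of (A.2) equals $\lambda E[\nabla\phi^T\nabla\psi]$. The first bound follows from Cauchy–Schwarz.

Let $H=\nabla^2\phi$. Differentiating the equation twice eliminates $a$ and gives

$$(\lambda-\mathcal L)H+AH+HA+T[\nabla\phi]=\lambda\nabla^2\psi.$$

Multiply by $H^{q-1}$, and take the trace and the expectation. The map $H\mapsto\operatorname{tr}H^q$ is convex, so

$$E\operatorname{tr}(H^{q-1}\mathcal LH)\le q^{-1}E\mathcal L(\operatorname{tr}H^q)=0.$$

Since $q$ is even, $\operatorname{tr}(AH^q)\ge\kappa\operatorname{tr}H^q$. Hölder's inequality, Lemma 1(c) and (A.1) now give

$$(\lambda+2\kappa)\mathcal N(\phi)^q\le(qM/\sqrt\rho)\mathcal N(\phi)^q+\lambda\mathcal N(\phi)^{q-1}\mathcal N(\psi).$$

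This implies the second bound. $\square$

**Proof of Theorem 1.** First let $U$ be as in Lemma 2. Put $\psi_0=v^Ts+v^T(EA)z$. Then $\psi_0\in\mathcal C_0$ and $\nabla^2\psi_0=-T[v]$. By Lemma 1(c) and the Poincaré inequality for each $\partial_j\psi_0$,

$$\mathcal N(\psi_0)\le M\|v\|_q,\qquad\mathcal D(\psi_0)\le M\|v\|_2/\sqrt\rho.$$

Obtain $\psi_l$ from $\psi_{l-1}$ by Lemma 2. Fix $t\ge0$, and let $k=\lfloor\lambda t\rfloor$ and $\chi=\lambda^{-1}\sum_{l=1}^k\psi_l$. Summing the equations shows that $-\mathcal L\chi$ equals $\psi_0-\psi_k$ plus a linear function. Because $E\nabla\chi=0$, the function $\mathcal L\chi$ is orthogonal to all affine functions. Applying $\Pi$ and using (2), we obtain

$$v^T\nabla\eta_0=-\mathcal L\chi+\Pi\psi_k.$$

Multiply by $F$ and take expectations. Integration by parts in the first term and the Poincaré inequality in the second give

$$|E[Fv^T\nabla\eta_0]|\le D(F)\Big\{\max_j\|\partial_j\chi\|+\rho^{-1}\mathcal D(\psi_k)\Big\}.$$

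By (A.1) and Lemma 2,

$$\max_j\|\partial_j\chi\|\le\frac{q}{\lambda\sqrt\rho}\sum_{l=1}^k\Big(1-\frac\omega\lambda\Big)^{-l}\mathcal N(\psi_0),\qquad\mathcal D(\psi_k)\le\Big(1+\frac\rho\lambda\Big)^{-k}\mathcal D(\psi_0).$$

Letting $\lambda\to\infty$ yields

$$|E[Fv^T\nabla\eta_0]|\le MD(F)\Big\{\frac q{\sqrt\rho}\|v\|_q\int_0^te^{\omega x}dx+\rho^{-3/2}e^{-\rho t}\|v\|_2\Big\}.\tag{A.3}$$

For general $U$, convolve $U$ with the $N(0,\varepsilon I)$ density. This preserves (7) and the bounds on $A$, and it supplies the extra smoothness. Since the Hessian is bounded, the smoothed functions converge uniformly to $U$ as $\varepsilon\to0$. The ratio of the new density to $f$ then tends uniformly to one. The Poincaré inequality therefore holds with constants tending to $\rho$, and the right side of (3) converges. Thus (A.3) passes to the limit.

If $\omega<0$, let $t\to\infty$. If $\omega>0$, choose $t$ with $e^{(\rho+\omega)t}=\|v\|_2/\|v\|_q$. In both cases, (9) follows from (3) and $\|v\|_q\le\|v\|_\infty^{1-2/q}\|v\|_2^{2/q}$. $\square$

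**Proof of Corollary 1.** By (1) and (2), $\partial_i\eta_0=\partial_iG+(\Gamma_0z)_i+\text{constant}$, and this function is uncorrelated with $Z$. So the $i$th row of $\Gamma_0$ is $-\Sigma^{-1}\operatorname{Cov}(Z,\partial_iG)$. Apply (9) to $F=\partial_iG$, using $D(F)\le rB$ and $|v^TE\nabla F|\le D(F)\|v\|_\infty$. For the last claim, let $v$ carry the signs of the $k$ largest entries and be zero elsewhere. $\square$

## Appendix B: Proofs of the Upper Bounds

We use Bernstein's inequality in the form implied by Pinelis (1994, Theorem 3.4). Suppose that martingale differences $d_t$ in a separable Hilbert space satisfy $\|d_t\|\le a$ and $\sum_tE_{t-1}\|d_t\|^2\le V$. Then

$$P\Big(\Big\|\sum_td_t\Big\|\ge x\Big)\le2\exp\{-x^2/(2V+2ax/3)\}.$$

In particular, if $\|d_t\|\le2/\tau$ and $E_{t-1}\|d_t\|^2\le C$, then for every fixed $k$,

$$\Big\|N^{-1}\sum_{t=1}^Nd_t\Big\|\le C_k\tau\quad\text{with probability at least }1-2(\delta/p)^k.\tag{B.1}$$

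We apply (B.1) a number of times that is polynomial in $p$, and take $k$ large enough for a union bound.

**Lemma 3.** *With probability at least $1-\delta/2$, the vectors $v_i=\Sigma\hat w_i-\iota_i$ satisfy $\|v_i\|_\infty\le C\tau$ and $\|v_i\|_2\le C$ for all $i$.*

*Proof.* The second bound follows from $\|\hat w_i\|_2\le L$ and Lemma 1(a). Fix $i$, and write $y_t=R_t-R_{t-1}$ and $m_t=\iota_i-\Sigma w_t$. By Lemma 1(b), each entry of $\iota_i-D_tD_t^Tw_t$ has conditional second moment at most $C$. Hence

$$E_{t-1}y_{tj}^2\le C,\qquad|E_{t-1}y_{tj}-m_{tj}|\le C\tau.$$

Lemma 1(a) also gives $\pi_t^Tm_t\le\pi_{ti}-\|\pi_t\|_2\le0$.

Let $V_t=\sum_j\cosh(\tau R_{tj})$. For $|y|\le1$ we have $\cosh(x+y)\le(1+2y^2)\cosh x+y\sinh x$. Therefore

$$E_{t-1}V_t\le(1+C\tau^2)V_{t-1}+\tau\pi_t^Tm_t\le(1+C\tau^2)V_{t-1}.$$

So $EV_N\le p\exp(CN\tau^2)$. By Markov's inequality, $\|R_N\|_\infty\le CN\tau$ outside an event of probability $\delta/(4p)$. By (B.1), every entry of $R_N/N$ is within $C\tau$ of the corresponding entry of $N^{-1}\sum_tm_t=-v_i$. A union bound completes the proof. $\square$

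**Lemma 4.** *With probability at least $1-\delta$, the conclusion of Lemma 3 holds, $\|\hat\Delta_{ie}-\Delta_{ie}\|_e\le C\tau^\theta$ for all $i\in e$, and all features $x,y$ satisfy*

$$\|\mathbb P_N(\bar x\otimes\bar y)-E(x\otimes y)\|_{\rm HS}\le C_0\tau,\tag{B.2}$$

*where $C_0$ depends only on $r,L,\rho$.*

*Proof.* By (4) and Lemma 1(b), the norms of the features have bounded fourth moments. Truncation changes $x\otimes y$ by at most $\tau$ times the fourth power of the larger norm. The truncated tensor has norm at most $1/\tau$ and a bounded second moment. So (B.2) follows from (B.1).

Condition on the first $N$ pairs. The variable truncated in $\hat\Delta_{ie}$ has a bounded second moment, so truncation shifts its mean by at most $C\tau$. By (B.1), $\hat\Delta_{ie}$ is within $C\tau$ of the untruncated mean. Take the inner product of this mean with a unit vector $h\in\mathcal H_e$, and put $F=\partial_ih$. Since $\hat w_i=\Sigma^{-1}(\iota_i+v_i)$, identity (3) shows that the result is

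$$\hat w_i^T\operatorname{Cov}(Z,F)-E\partial_iF=\langle h,\Delta_{ie}\rangle+v_i^T\Sigma^{-1}\operatorname{Cov}(Z,F).$$

We have $D(F)\le C$ by (4). Theorem 1 and Lemma 3 bound the last term by $C\tau^\theta$, uniformly in $h$. $\square$

**Proof of Theorem 2.** Take $C_1\ge2C_0$ and work on the event of Lemma 4. The bound for $\hat a_i$ is immediate.

*The density ratio.* By (B.2), every $\eta\in\mathcal M$ satisfies

$$\big|\mathbb P_N(\overline{\partial_i\eta})^2-\|\partial_i\eta\|^2\big|\le C_0\tau(B'+J_i(\eta))^2.$$

Put $\tilde Q_i=Q_i+\|\partial_i\eta_0\|^2$. Identity (5) and Lemma 4 give

$$-C\tau^\theta\le\tilde Q_i(\eta)-\|\partial_i\eta-\partial_i\eta_0\|^2\le2C_1\tau J_i(\eta)^2+C\tau^\theta.\tag{B.3}$$

Let $\Gamma^*$ be the symmetric matrix that keeps the entries of $\Gamma_0$ exceeding $\tau^{(1+\theta)/2}$ in absolute value. By Corollary 1, the $k$th largest absolute entry in a row of $\Gamma_0$ is at most $Ck^{-(1+\theta)/2}$. So each row of $\Gamma^*$ has at most $C/\tau$ nonzero entries, and its $\ell_1$ norm is at most $C\tau^{-(1-\theta)/2}$. The discarded entries of a row have sum of squares at most

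$$\sum_k\min(\tau^{1+\theta},Ck^{-1-\theta})\le C\tau^\theta.$$

Let $\eta^*=G+z^T\Gamma^*z/2+z^Tc^*$ with $c^*=-E\nabla G-\Gamma^*\mu$. Then $\eta^*\in\mathcal M$. Since $|E\partial_iG|\le C$ and $\|\mu\|_\infty\le L$, we have $\tau J_i(\eta^*)^2\le C\tau^\theta$. Moreover, $\nabla\eta^*-\nabla\eta_0=(\Gamma^*-\Gamma_0)(z-\mu)$, so $\|\partial_i\eta^*-\partial_i\eta_0\|^2\le C\tau^\theta$.

It follows from (B.3) that

$$-C\tau^\theta\le\inf_{\mathcal M}\tilde Q_i\le\tilde Q_i(\eta^*)\le C\tau^\theta.$$

The objective in (6) is thus at most $C\tau^\theta$ at $\eta^*$, and hence at $\hat\eta$. So $\tilde Q_i(\hat\eta)\le C\tau^\theta$ for all $i$. The lower bound in (B.3) and Assumption 3 prove part 1.

*Nonlinear edges.* Let $u=\partial_i(\hat\eta-\eta_0)$ and $y=\partial_ju$. Quadratic terms do not contribute to $\partial_jy$, so $\|\partial_jy\|\le C$ by (4) and (7). Integration by parts gives

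$$\|y\|^2=-E[u(\partial_jy+s_jy)],\qquad\|\partial_jy+s_jy\|^2=\|\partial_jy\|^2+E[A_{jj}y^2].$$

Hence $\|y\|^2\le\|u\|(C+\sqrt L\|y\|)$, and so $\|y\|\le C\tau^{\theta/4}$. The standard deviation of $\partial_{ij}\eta_0=(\Sigma^{-1})_{ij}-A_{ij}$ is $b_{ij}$. By (B.2), the empirical mean and variance of $\overline{\partial_{ij}\hat\eta}$ are within $C\tau$ of the mean and variance of $\partial_{ij}\hat\eta$. This proves part 2.

*Linear edges.* We have $K_{ij}=(\Sigma^{-1})_{ij}-E\partial_{ij}\eta_0$ and $|Ey|=|E[s_ju]|\le C\tau^{\theta/2}$. It remains to bound

$$(\hat w_i)_j-(\Sigma^{-1})_{ij}=(\Omega v_i)_j+(\Gamma_0v_i)_j.$$

The last term is at most $C\tau^\theta$ in absolute value by Corollary 1. Row $j$ of $A(0)$ has bounded $\ell_2$ norm and at most $\gamma_j+1$ nonzero entries. Since $\Omega=A(0)+\nabla^2G(0)$, row $j$ of $\Omega$ has $\ell_1$ norm at most $C\sqrt{\gamma_j+1}$. Lemma 3 now gives part 3. $\square$

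**Proof of Corollary 2.** The stated sample sizes make the relevant errors in Theorem 2 smaller than $\epsilon/2$. $\square$

## Appendix C: Proofs of the Lower Bounds

For parts 1–3 it suffices to show that the total variation distance between suitable mixtures of sample laws tends to zero. Let $\nu=\frac12N(-1,1)+\frac12N(1,1)$. Its density is proportional to $e^{-x^2/2}\cosh x$. It is log-concave on the line, so it satisfies a Poincaré inequality.

**Proof of Theorem 3, part 1.** Take $f_j\propto\exp(-\|z\|_2^2/2+\epsilon\cos z_j)$ with $j$ uniform. Testing $\Delta_{j\{j\}}$ against $\cos z_j-1$ gives $a_j\ge c\epsilon\|\Pi\sin z_j\|^2\ge c\epsilon$. The $\chi^2$ divergence of the mixture from the Gaussian sample law is at most $\{(1+C\epsilon^2)^n-1\}/p$, with $C$ absolute. This tends to zero when $n\le c\epsilon^{-2}\log p$. $\square$

**Proof of part 2.** Let $k=p-2$. Let $Z_1,Z_2$ be independent with law $\nu$, and let the other coordinates be conditionally $N((Z_1+Z_2)u,I_k)$. Compare $u=0$ with $u$ uniform on $\{\pm k^{-1/2}\}^k$. Then $S=\{1,2\}$ and $A_{12}=\|u\|_2^2$. Assumptions 1 and 2 are immediate. Assumption 3 holds because $Z$ is a bounded linear image of a product of laws that satisfy it.

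Condition on the first two coordinates of the sample, and put $V=\sum_t(Z_1^t+Z_2^t)^2$. With $u'$ an independent copy of $u$, the conditional divergence satisfies

$$1+\chi^2=E_{u,u'}e^{Vu^Tu'}\le e^{V^2/(2k)}.$$

Since $EV=4n=o(\sqrt k)$, the conditional total variation distance tends to zero in probability, and hence in mean. $\square$

**Proof of part 3.** The null law is $\nu^{\otimes p}$. Let $k=\lfloor\sqrt{p-1}\rfloor$, $h=k^{-1/6}$ and $a=\tanh(h)/h$. Form $k$ disjoint groups of size $k$ among coordinates $2,\dots,p$. Let $\mathcal J$ contain one uniformly chosen member of each group.

To generate an observation, draw $W$ with density proportional to $e^{-k\Psi(w)}$, where $\Psi(w)=aw^2/2-\log\cosh w$. Given $W$, draw the coordinates independently. Take $Z_1\sim N(W/h,1)$, take $Z_j\sim\nu_W\propto e^{Wx}\nu(dx)$ for $j\in\mathcal J$, and take $Z_j\sim\nu$ otherwise. The normalizing constant of $\nu_w$ is $e^{w^2/2}\cosh w$, so the integral over $w$ is Gaussian. It gives

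$$f(z)\propto\exp\Big\{-\frac{z_1^2}2+\frac{(z_1/h+\sum_{j\in\mathcal J}z_j)^2}{2(k+ka+h^{-2})}\Big\}\prod_{j\ge2}\nu(z_j).$$

The rank-one term has Hessian of norm at most one, and the mean is zero. Thus Assumptions 1 and 2 hold with fixed constants, and $1\notin S$.

For $0\le w\le2$, the derivative of $\tanh(w)/w$ with respect to $w^2$ lies between two negative constants. Hence $\Psi'(w)\asymp w(w^2-h^2)$ on $[0,2h]$, and $\Psi(w)-\Psi(h)\asymp h^2(w-h)^2$ there. The lower bound extends to all $w\ge0$, since $\Psi''$ is increasing there and $\Psi''(h)\ge ch^2$. As $kh^4\ge1$, comparison with Gaussian integrals gives

$$E(|W|-h)^2\le C/(kh^2),\qquad EW^2\le Ch^2.$$

Condition on the latent values $W_1,\dots,W_n$. We have $1+\chi^2(\nu_w\|\nu)\le e^{3w^2}$. For coordinates $2,\dots,p$ of the sample, the mixture over $\mathcal J$ therefore satisfies

$$1+\chi^2\le\Big\{1+\frac{\exp(3\sum_tW_t^2)-1}k\Big\}^k.$$

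This tends to one in probability, because $nh^2\to0$. Under the null, the first coordinate can be generated as $N(\operatorname{sign}W,1)$. Its expected conditional Kullback–Leibler divergence over the sample is $\frac n2E(|W|/h-1)^2\le Cnk^{-1/3}$, which also tends to zero. Together these bounds prove the claim. $\square$

**Proof of part 4.** Take a $b$-ary tree of depth $\ell$ with $k=b^\ell$ leaves. Its vertices are coordinates, and its root is coordinate 1. Add $k$ further coordinates $y_1,\dots,y_k$, so that $p\le3k$. For $u\in\{\pm1\}^k$, define a vector $\sigma$ with one entry for each coordinate:

- at the root, $\sigma_1=\tanh z_1$;
- at any other tree vertex, $\sigma_j=\cos(2\pi\Phi(z_j))$, where $\Phi$ is the standard normal distribution function;
- at $y_l$, the entry is $\sigma'_l=u_l\tanh y_l$.

Under $N(0,I)$ these entries are independent, symmetric and bounded by one. Let $f_u$ be $N(0,I)$ tilted by $\exp(\sigma^TJ\sigma/2)$. The symmetric matrix $J$ equals $1/(24\sqrt b)$ on tree edges, equals $1/(24k)$ between each leaf and each $y_l$, and is zero elsewhere. Its operator norm is at most $1/8$, and its row sums are bounded in terms of $b$. The mean is zero by symmetry. So Assumptions 1 and 2 hold with $r=2$ and constants depending only on $b$.

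*The Poincaré inequality.* We use the Gaussian decomposition of Bauerschmidt and Bodineau (2019). Let $J'=J+I/4$, and draw $\Xi\sim N(J'\sigma,J')$ given $Z$. Given $\Xi$, the coordinates of $Z$ are independent. The negative log density of $\Xi$ has Hessian at least $J'^{-1}-I\succeq I$. The Brascamp–Lieb and Bessel inequalities give

$$\operatorname{Var}E[F\mid\Xi]\le E\sum_j\operatorname{Cov}(F,\sigma_j\mid\Xi)^2\le E\operatorname{Var}(F\mid\Xi),$$

where the sum runs over all coordinates. By the Efron–Stein inequality and the law of total variance,

$$\operatorname{Var}F\le2E\operatorname{Var}(F\mid\Xi)\le2\sum_jE\operatorname{Var}(F\mid Z_{-j}).$$

Each conditional law of $Z_j$ has a density relative to $N(0,1)$ that is bounded above and below in terms of $b$. This proves Assumption 3.

*A slowly decaying correlation.* We use Griffiths' inequalities (Ginibre 1970). They say that, for independent bounded symmetric variables tilted by $\exp(\sigma^TJ\sigma/2)$ with $J\ge0$ entrywise, the mean of each monomial is nonnegative and nondecreasing in $J$.

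For a leaf $j$, delete all couplings off the path from the root to $j$. In the resulting model the normalizing constant is at most $e^\ell$. Expand the exponential in the numerator of $E[\sigma_1\sigma_j]$. All terms are nonnegative, and keeping the one that is linear in each path coupling gives

$$E[\sigma_1\sigma_j]\ge c_2^{\ell+1}k^{-1/2}$$

with an absolute constant $c_2>0$. Fix $b\ge2$ so large that $c_2^2\ge b^{-\epsilon}$.

Let $\bar\sigma$ be the average of the leaf entries. Lemma 1(b) gives $E\bar\sigma^4\le Ck^{-2}$. Given the tree coordinates, $\sigma_l'$ has mean $c_3\bar\sigma+O(|\bar\sigma|^3)$ for an absolute constant $c_3>0$. The Taylor coefficients of $\tanh^{-1}$ are nonnegative, so

$$E[Z_1u_lY_l]\ge E[\sigma_1\sigma_l']\ge ck^{-(1+\epsilon)/2}-Ck^{-3/2}.$$

For large $k$, the variable $W=u^TY/\sqrt k$ thus has $\operatorname{Cov}(Z_1,W)\ge ck^{-\epsilon/2}$.

The density is even in each non-root tree coordinate, and the variables $u_lY_l$ are exchangeable. So $\Sigma$ leaves invariant the plane spanned by the coefficient vectors of $Z_1$ and $W$. Inverting this $2\times2$ block in (2) gives

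$$\partial_1\eta_0=\psi-\beta\,u^Ty/\sqrt k,\qquad\beta\ge\rho^2\operatorname{Cov}(Z_1,W)\ge ck^{-\epsilon/2},$$

where neither the function $\psi$ nor the number $\beta$ depends on $u$.

*The Bayes risk.* Give $u$ the uniform prior, and evaluate the loss at an extra observation, indexed by $n+1$. The risk of any estimator is at least $\beta^2$ times the expected posterior variance of $u^TY^{n+1}/\sqrt k$ given all $n+1$ observations.

The normalizing constant of $f_u$ does not depend on $u$. So the posterior is proportional to $\prod_le^{u_l\zeta_l}$, where $\zeta_l=\frac1{24}\sum_{t\le n+1}\bar\sigma^t\tanh Y_l^t$. The risk is therefore at least

$$\frac{\beta^2}k\sum_lE\big[(Y_l^{n+1})^2\operatorname{sech}^2\zeta_l\big].$$

Given $u$, the summands of $\zeta_l$ are independent, with mean and second moment $O(1/k)$. Hence $E\zeta_l^2\le C(n/k+n^2/k^2)$. Let $k$ be the first power of $b$ above $C'n$, with $C'$ so large that $P(|\zeta_l|>1)\le1/8$. The conditional density of $Y_l$ is at least $e^{-1/12}$ times the standard normal density, so $P(|Y_l|\ge1)\ge1/4$. The risk is then at least $c\beta^2\ge cn^{-\epsilon}$. $\square$
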